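\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{property}{Property}
\newtheorem{question}{Question}

\def\form#1#2{\langle #1 | #2 \rangle}
\def\norm#1{\| #1 \|}
\def\one{\mathbf{1}}
\def\va{\mathbf{a}}\def\vc{\mathbf{c}}\def\dd{\mathbf{d}}
\def\ee{\mathbf{e}}\def\vf{\mathbf{f}}\def\vg{\mathbf{g}}
\def\hh{\mathbf{h}}\def\pp{\mathbf{p}}\def\qq{\mathbf{q}}
\def\vs{\mathbf{s}}\def\vt{\mathbf{t}}\def\uu{\mathbf{u}}
\def\vv{\mathbf{v}}\def\ww{\mathbf{w}}\def\xx{\mathbf{x}}
\def\yy{\mathbf{y}}\def\zz{\mathbf{z}}
\def\rr{\boldsymbol{\rho}}\def\tth{\boldsymbol{\theta}}
\def\ph{\boldsymbol{\phi}}\def\ps{\boldsymbol{\psi}}
\def\BB{\mathbf{B}}\def\CC{\mathbf{C}}\def\DD{\mathbf{D}}
\def\EE{\mathbf{E}}\def\GG{\mathbf{G}}\def\HH{\mathbf{H}}
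\def\II{\mathbf{I}}\def\MM{\mathbf{M}}\def\NN{\mathbf{N}}
\def\DDelta{\mathbf{\Delta}}
\def\dem{\mathrm{dem}}
\def\hi{\mathrm{hi}}\def\lo{\mathrm{lo}}\def\qu{\mathrm{qu}}
\def\PPAD{\textup{\textbf{PPAD}}}
\def\RP{\textup{\textbf{RP}}}

\begin{document}

\title{Leontief Economies near Fisher's Model:\\
When Noise Creates Hardness and When It Removes It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Leontief economy whose traders all own the same bundle is a Fisher market, so an $\epsilon$-approximate equilibrium can be found in time polynomial in the input length and $\log(1/\epsilon)$. We show that noise can destroy this tractability. Multiply each trader's share of each good by an independent uniform factor from $[1-\sigma,1+\sigma]$, and rescale so that the supplies are unchanged. For every sufficiently small rational $\sigma>0$, the problem with $\epsilon$ given in binary is then \PPAD-hard with high probability. The demand matrix is worst-case and unperturbed, but it is fixed before the noise is drawn.

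We also study economies whose traders hold shares of $k$ common portfolios of $m$ goods. With $\epsilon$ in binary, the problem is polynomial for $k\le 2$ and \PPAD-hard for $k=3$. It stays hard if the portfolios are perturbed by a small constant and rescaled to keep the supplies fixed. Without the rescaling, noise removes the hardness. Under uniform perturbations of the portfolios of magnitude $\sigma\le 1/(2k)$, conditioned on non-negativity, we find an $\epsilon$-approximate equilibrium for any demand matrix in expected time $(O(k^3m/\sigma))^{k-1}$ times a polynomial in the input length and $\log(1/\epsilon)$.
\end{abstract}

\section{Introduction}

Two non-negative $m\times n$ matrices describe a \emph{Leontief economy} with $m$ goods and $n$ traders.
\begin{itemize}
\item Column $\ee_j$ of the \emph{endowment matrix} $\EE$ is the bundle that trader $j$ brings to the market. The vector of supplies is $\vs=\EE\one$.
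\item Column $\dd_j$ of the \emph{demand matrix} $\DD$ is the bundle that trader $j$ needs for each unit of utility.
\end{itemize}
We assume that all supplies are positive and that neither matrix has a zero column. At prices $\pp\ge 0$, trader $j$ earns $\form{\ee_j}{\pp}$ and pays $\form{\dd_j}{\pp}$ per unit of utility. Following Huang and Teng \cite{HT}, we call $(\uu,\pp)$ an \emph{$\epsilon$-approximate equilibrium} if every $\form{\dd_j}{\pp}$ is positive and
\begin{equation}\label{eq:def}
(1-\epsilon)\form{\ee_j}{\pp}\le u_j\form{\dd_j}{\pp}\le(1+\epsilon)\form{\ee_j}{\pp}\ \ \mbox{for all $j$},
\qquad \DD\uu\le(1+\epsilon)\vs .
\end{equation}
For $\epsilon=0$ this is an \emph{equilibrium}. Throughout the paper, LEONTIEF is the problem of finding an $\epsilon$-approximate equilibrium when $\epsilon\in(0,1)$ is given in binary.

Leontief economies can encode two-person games \cite{CSVY}. Building on this encoding and on \cite{CDT}, Huang and Teng proved that their equilibria are \PPAD-hard to approximate, and that they remain hard in the smoothed model of Spielman and Teng \cite{ST}. They contrast this with Fisher's model, which is the case where $\EE$ has rank one. There the ratios between incomes do not depend on the prices, and LEONTIEF reduces to a convex program \cite{Eisenberg,CV}.

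Their proof starts from a hard economy and shows that noise does not help. But their perturbation changes each entry of $\EE$ separately, so it also turns a Fisher market into a general exchange economy. This suggests the opposite question.

\begin{question}[Hardness from Noise?]\label{q:create}
Can a small random change of the endowments turn a Fisher market into a hard economy?
\end{question}

We show that it can, starting from equal division. Let the $U_{i,j}$ be independent and uniform on $[-1,1]$. The \emph{$\sigma$-redistribution} of equal division is the endowment matrix
\begin{equation}\label{eq:redist}
e_{i,j}=\frac{1+\sigma U_{i,j}}{\sum_{l}(1+\sigma U_{i,l})}.
\end{equation}
For any \PPAD\ instance and any small enough rational $\sigma$, we construct $\DD$ and $\epsilon$ such that, with high probability over $\EE$, every $\epsilon$-approximate equilibrium of $(\EE,\DD)$ solves the instance (Theorem~\ref{thm:equal}). Here $\DD$ is not perturbed, and $\epsilon$ is exponentially small.

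The difficulty is that $\DD$ is chosen before the noise, so we do not know how any one income depends on the prices. We use the histogram of the incomes instead. Suppose two goods have prices $p_1$ and $p_2$, and the remaining value is spread thinly over many goods. The deviations of the incomes then look like samples of $p_1U_1+p_2U_2$. This density is a trapezoid, and its shape reveals both prices. Our economy reads the trapezoid, evaluates a circuit, and feeds the result back into $p_1$ and $p_2$.

A second way to leave Fisher's model is to raise the rank of $\EE$ a little. An economy has \emph{$k$ portfolios} if $\EE=\CC\BB$, where $\CC$ is a non-negative $m\times k$ matrix and $\BB$ is a non-negative $k\times n$ matrix whose rows sum to one. The columns of $\CC$ are the portfolios, and $\BB$ lists the traders' shares in them. An example is a population with $k$ kinds of endowment and arbitrarily many different tastes. Polynomial algorithms are known for a fixed number of goods \cite{DK} and for a fixed number of traders \cite{GMVY}. Here both numbers may grow.

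\begin{question}[Few Portfolios?]\label{q:few}
For fixed $k$, is LEONTIEF solvable in polynomial time? Is it solvable in smoothed polynomial time when the portfolios are perturbed?
\end{question}

In the worst case, the problem is polynomial when $\EE$ has rank at most two (Theorem~\ref{thm:two}) and \PPAD-hard for three portfolios (Theorem~\ref{thm:three}).

The smoothed answer depends on a choice that Huang and Teng mention in passing and settle by convenience: whether to rescale the perturbed rows so that they sum to one again. When only the portfolios are perturbed, this choice decides the complexity.
\begin{itemize}
\item With rescaling, three portfolios remain \PPAD-hard under every perturbation of a small constant magnitude (Theorem~\ref{thm:three}).
\item Without rescaling, LEONTIEF has polynomial smoothed complexity for every fixed $k$, under uniform noise conditioned on non-negativity (Theorem~\ref{thm:smooth}). Moreover, the expected number of equilibrium utility vectors is at most $(O(k^3m/\sigma))^{k-1}$, whatever the number of traders and whatever their demands.
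\end{itemize}

\section{Notations}

Vectors and matrices are set in bold, $\one$ is the all-ones vector, and $\form{\va}{\vc}$ is the dot product. Inequalities and square roots of vectors are taken entrywise. We write $\norm{\cdot}$ for the Euclidean norm and its operator norm, and $\mathbb{P}^k$ for the set of probability vectors in $\mathbb{R}^k$. We use three conventions.
\begin{itemize}
\item An algorithm can read a random real entry to accuracy $2^{-q}$ at cost $q$. All other data are rational.
\item An algorithm for LEONTIEF need only output prices. If $\pp$ is part of an $\epsilon$-approximate equilibrium and $\epsilon\le1/3$, then rounding the ratios $\form{\ee_j}{\pp}/\form{\dd_j}{\pp}$ down slightly gives a $3\epsilon$-approximate equilibrium with rational $\uu$.
\item As in \cite{HT}, $\PPAD\subseteq\RP$ means that every problem in \PPAD\ has a randomized polynomial-time algorithm.
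\end{itemize}

\section{Fixed Points of Linear Circuits}

A \emph{linear circuit} has real inputs, rational constants, and gates for addition, maximum, and multiplication by a rational constant. Its size is its length in bits.

\begin{theorem}[Mehta \cite{Mehta}]\label{thm:mehta}
Given a linear circuit that computes a map $F:[0,1]^2\to[0,1]^2$, it is \PPAD-hard to find a fixed point of $F$.
\end{theorem}

A standard rounding argument \cite{EY} gives the version that we need.

\begin{corollary}[Approximate Fixed Points Suffice]\label{cor:round}
If the circuit has size $L$, there is $\delta=2^{-\mathrm{poly}(L)}\le1/100$ such that a fixed point can be computed in polynomial time from any rational $\xx\in[0,1]^2$ with $\norm{F(\xx)-\xx}_\infty\le\delta$.
\end{corollary}
\begin{proof}
Record an argument that attains each maximum at $\xx$. The points of the square at which the same arguments attain the maxima form a polygon on which $F$ is affine. Minimizing $\norm{F(\xx')-\xx'}_\infty$ over this polygon is a linear program of length $\mathrm{poly}(L)$. Its value is either zero or larger than $2^{-\mathrm{poly}(L)}$.
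\end{proof}

Call a circuit \emph{decreasing} if every gate $g$ computes
\[
v_g=\min\{\ell_g(\vv),\ell'_g(\vv)\},
\]
where $\ell_g$ and $\ell'_g$ are affine forms $c_0-\sum_l c_lv_l$ in the inputs and earlier gates, with $c_0$ arbitrary and all other $c_l\ge0$. Negation is such a gate. Once each value is available with both signs, so is the minimum of any two affine forms, and $\max\{v,v'\}=-\min\{-v,-v'\}$. Hence every linear circuit can be made decreasing in polynomial time.

\section{Perturbed Endowments: Hardness and Algorithms}

This section gives the reduction and the algorithm, and derives the main theorems. The lemma behind the reduction is proved in Section~\ref{sec:red}, and the lemmas behind the algorithm in Section~\ref{sec:res}.

\subsection{Reduction from Fixed Points to LEONTIEF}

Let $\gamma\le1/100$ be a small positive rational constant, fixed in Section~\ref{sec:red}. The reduction takes a circuit for $F$, a multiple $S\ge8$ of four, and a rational \emph{scale} $\lambda\in(0,\gamma]$.

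For a list $Y$ of $S$ reals, let $\hi$, $\qu$ and $\lo$ be its largest, $(S/4)$-th largest and smallest entries. Define two \emph{readings}
\[
R_1(Y)=\frac{\hi-\lo}{2},\qquad R_2(Y)=\frac{3\,\hi+\lo}{2}-2\,\qu .
\]
Both are positively homogeneous and $4$-Lipschitz in the maximum norm. Neither changes when a constant is added to all entries. A sorting network computes them with a linear circuit.

On a list $V$ of $S$ inputs, put
\begin{equation}\label{eq:circuit}
r_a=\frac{R_a(V)}{\lambda},\qquad
\xx=\bigl(5(r_1-0.4),\ 50(r_2-0.04)\bigr),\qquad
\yy=F([\xx])-\xx ,
\end{equation}
where $[\xx]$ is the point of $[0,1]^2$ nearest to $\xx$. Take a decreasing circuit for $V\mapsto\yy$, with its gates numbered $1,\dots,N$ in topological order.

\paragraph{Traders.}
There is a \emph{sensor} for each input and a \emph{gate trader} for each gate. There are also two groups of \emph{anchors}, of sizes $n_1=9n_2$ and $n_2$. Here $n_2$ is the least integer that is at least $(S+N)/\gamma$ and makes $n=10n_2+S+N$ divisible by three.

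Let $K\ge1$ bound the sum of the absolute values of the coefficients, including $c_0$, in each affine form of the circuit. Set
\[
\mu=\frac{\gamma\lambda}{8nS},\qquad \alpha=\frac{\mu}{2K}.
\]
Put $\alpha_l=1$ for a sensor $l$, and $\alpha_g=\alpha^g$ for gate $g$. The utility $u_l$ of a sensor or gate trader represents the value $v_l=(u_l-1)/\alpha_l$.

\paragraph{Goods.}
We specify each row of $\DD$ by the total demand $(\DD\uu)_i$ for its good.
\begin{itemize}
\item The \emph{sensor good}, numbered $0$, has demand equal to the average utility of the sensors.
\item Each gate $g$ has two \emph{gate goods}, one for each of its affine forms. For the form $\ell=c_0-\sum_lc_lv_l$ the demand is
\[
\frac1Z\Bigl(u_g+\sum_l c_l\frac{\alpha_g}{\alpha_l}u_l\Bigr),
\qquad\mbox{where } Z=1+\alpha_gc_0+\sum_lc_l\frac{\alpha_g}{\alpha_l}.
\]
Note that $1/2\le Z\le2$, and that the coefficient of each earlier $u_l$ is at most $\mu$.
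\item Each anchor $j$ has a \emph{private good} with demand $u_j$.
\item For $a=1,2$, the \emph{signal good} $a$ has demand $(1-\mu)\bar u_a+\mu u_{o(a)}$. Here $\bar u_a$ is the average utility in anchor group $a$, and $o(a)$ is the gate that outputs $y_a$.
\end{itemize}
There are $m=O(n)$ goods. The construction has not mentioned $\EE$, and it works for all endowments of the following kind.

\begin{definition}[Calibrated Endowments]
The matrix $\EE$ is \emph{calibrated} if its rows sum to one and the numbers $t_{i,j}=(ne_{i,j}-1)/\lambda$ satisfy three conditions.
\begin{enumerate}
\item[(C1)] $|t_{i,j}|\le3$ for all $i$ and $j$.
\item[(C2)] For each sensor $j$ and each anchor group, the average of $t_{i,j}$ over the private goods $i$ of that group lies in $[-\gamma,\gamma]$.
\item[(C3)] For all $p_1,p_2\in[0,1]$, the list $Y=(p_1t_{1,j}+p_2t_{2,j})_j$, indexed by the sensors, satisfies $|R_1(Y)-p_1-p_2|\le\gamma$. If $2p_2\le p_1$, it also satisfies $|R_2(Y)-p_2|\le\gamma$.
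\end{enumerate}
\end{definition}

\begin{lemma}[Calibrated Economies Find Fixed Points]\label{lem:main}
In time polynomial in $L$, $S$ and the length of $\lambda$, one can compute $\DD$ and a rational $\epsilon>0$ with the following property. Let $\EE$ be calibrated, let $(\uu,\pp)$ be an $\epsilon$-approximate equilibrium of $(\EE,\DD)$, and compute $\xx$ by (\ref{eq:circuit}) from the values of the sensors. Then $\norm{F([\xx])-[\xx]}_\infty\le\delta$.
\end{lemma}

\subsection{Random Redistribution of Equal Division}

\begin{lemma}[Noise is Calibrated]\label{lem:noise}
For $\lambda=\sigma\le\gamma$, the $\sigma$-redistribution (\ref{eq:redist}) is calibrated with probability $1-O(e^{-cS})$. Here $c>0$ and the implied constant depend only on $\gamma$.
\end{lemma}
\begin{proof}
Let $\bar U_i$ be the average of the $U_{i,j}$ in row $i$. Then
\[
t_{i,j}=\frac{U_{i,j}-\bar U_i}{1+\sigma\bar U_i},
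\]
which gives (C1). Put $\gamma'=\gamma/100$. By Hoeffding's inequality, with probability $1-O(n)e^{-\Omega(n)}$ all $\bar U_i$ lie in $[-\gamma',\gamma']$, and so do the averages of the $U_{i,j}$ over the sets in (C2). In that event $|t_{i,j}-U_{i,j}|\le2\gamma'$ for all $i,j$, and (C2) holds.

For (C3), consider first the list $(p_1U_{1,j}+p_2U_{2,j})_j$. With probability $1-2e^{-\Omega(S)}$, the $S$ points $(U_{1,j},U_{2,j})$ include one within $\gamma'$ of $(1,1)$ and one within $\gamma'$ of $(-1,-1)$. Then $\hi$ and $-\lo$ are within $2\gamma'$ of $p_1+p_2$, for all $p_1,p_2\in[0,1]$.

Next fix $\tau\in[0,1/2]$, and let $W=U_1+\tau U_2$ with $U_1,U_2$ independent and uniform on $[-1,1]$. Conditioning on $U_2$ gives
\[
\Pr[W\ge1/2]=\mathrm{E}\bigl[(1/2+\tau U_2)/2\bigr]=1/4 .
\]
On $[0,1]$ the density of $W$ is at least $\frac12\Pr[U_2\ge0]=\frac14$. By Hoeffding's inequality, the $(S/4)$-th largest of $S$ samples of $W$ is therefore within $\gamma'$ of $1/2$ with probability $1-2e^{-\Omega(S)}$. Take a union bound over a $\gamma'$-net of values of $\tau$, and scale by $p_1$. This shows that $|\qu-p_1/2|\le2\gamma'$ whenever $2p_2\le p_1\le1$.

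Replacing $U_{i,j}$ by $t_{i,j}$ moves each entry of the list by at most $4\gamma'$. So the two readings are within $24\gamma'\le\gamma$ of the values that (C3) requires.
\end{proof}

\begin{theorem}[Noise Creates Hardness]\label{thm:equal}
There is a constant $\sigma_0>0$ such that every problem in \PPAD\ has a deterministic polynomial-time reduction of the following kind. Given an instance $I$ and a rational $\sigma\in(0,\sigma_0]$, it outputs a demand matrix $\DD$ and a number $\epsilon>0$ in binary. With probability at least $1-2^{-|I|}$ over the $\sigma$-redistribution $\EE$, every $\epsilon$-approximate equilibrium of $(\EE,\DD)$ yields a solution of $I$ in polynomial time.

Hence, unless $\PPAD\subseteq\RP$, there is no such $\sigma$ for which an algorithm solves LEONTIEF on $\sigma$-redistributions with probability at least $1/2$, for all $\DD$ and $\epsilon$, in time polynomial in the length of $\DD$ and $\log(1/\epsilon)$.
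\end{theorem}
\begin{proof}
Take $\sigma_0=\gamma$. Obtain $F$ from Theorem~\ref{thm:mehta}, and run the reduction with $\lambda=\sigma$ and with $S$ a large constant multiple of $|I|$. Lemmas~\ref{lem:noise} and~\ref{lem:main} and Corollary~\ref{cor:round} give the first claim. For the second, sample the bits of the $U_{i,j}$ as the algorithm needs them, decode and check its answer, and repeat.
\end{proof}

Since $\EE$ is positive, these economies do have equilibria \cite{AD}. By Markov's inequality, the theorem also excludes polynomial expected time.

\subsection{Three Portfolios}

The same demand matrix answers the worst-case part of Question~\ref{q:few}.

\begin{theorem}[Three Portfolios are Hard]\label{thm:three}
LEONTIEF is \PPAD-hard for economies with three portfolios. There is a constant $\sigma_1>0$ such that the reduction stays correct if each entry of $\CC$ is changed arbitrarily by at most $\sigma_1$ and the rows of $\CC$ are then rescaled to sum to one, with $\BB$ and $\DD$ unchanged.
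\end{theorem}
\begin{proof}
Take $S=8$ and $\lambda=\gamma$. Split the traders into three classes of size $n/3$ that contain one, six and one of the sensors, respectively. The members of class $a$ share portfolio $a$ equally. Row $i$ of $\CC$ is $(\one+\gamma\vt_i)^{\top}/3$, where
\[
\vt_1=(5/6,\ 1/3,\ -7/6)^{\top},\qquad \vt_2=(1,\ 0,\ -1)^{\top},
\]
and $\vt_i=0$ for all other goods. Then $t_{i,j}$ is the entry of $\vt_i$ for the class of $j$. In (C3) we have
\[
\hi=5p_1/6+p_2,\qquad \qu=p_1/3,\qquad \lo=-7p_1/6-p_2,
\]
so $R_1=p_1+p_2$ and $R_2=p_2$ exactly.

A rescaled perturbation changes each $t_{i,j}$ by $O(\sigma_1/\gamma)$. This is at most $\gamma/10$ for a small constant $\sigma_1$, and then each reading changes by at most $4\gamma/5$. So $\EE$ is calibrated, and Lemma~\ref{lem:main} and Corollary~\ref{cor:round} apply.
\end{proof}

\subsection{The Smoothed Complexity with Few Portfolios}

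Let $k\ge2$ and $0<\sigma\le1/(2k)$. Let $\bar\CC$ be a non-negative $m\times k$ matrix whose rows sum to one. In a \emph{$\sigma$-perturbation} $\CC$ of $\bar\CC$, the entries are independent, and $c_{i,a}$ is uniform on
\[
[\bar c_{i,a}-\sigma,\ \bar c_{i,a}+\sigma]\cap[0,\infty).
\]
The rows are not rescaled, so the supplies $\vs=\CC\one$ lie in $[1/2,3/2]^m$. If all $\bar c_{i,a}\ge\sigma$, this is the uniform perturbation of \cite{HT} applied to $\CC$. For smaller entries we condition on non-negativity, whereas \cite{HT} truncates at zero.

Write $\BB=(\beta_{a,j})$. If the portfolios are worth $\ww\in\mathbb{R}^k_+$, then trader $j$ has budget $b_j=\sum_aw_a\beta_{a,j}$, and the total demand at prices $\pp$ is
\[
\dem(\pp,\ww)=\sum_j\frac{b_j}{\form{\dd_j}{\pp}}\,\dd_j .
\]
Each entry is linear and non-decreasing in $\ww$, and convex in $\pp$. For $\ww\in\mathbb{P}^k$, we say that $\pp$ \emph{clears $\vt$ at $\ww$} if $\dem(\pp,\ww)\le\vt$ and $\form{\vt}{\pp}=1$. Equilibrium prices, scaled so that $\form{\vs}{\pp}=1$, clear $\vs$ at their own \emph{wealth vector} $\CC^{\top}\pp$.

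We search for this wealth vector. The obvious way to test a guess $\ww$ is to find prices that clear $\vs$ at $\ww$ and compare $\CC^{\top}\pp$ with $\ww$. But these prices can jump as $\ww$ varies, so a failed test says little about nearby guesses. We add a penalty to remove the jumps. For a positive $\ww\in\mathbb{P}^k$, consider the concave program
\begin{equation}\label{eq:prog}
\max_{\pp\ge0}\ \ \sum_jb_j\log\form{\dd_j}{\pp}-\form{\vs}{\pp}-\frac12\norm{\CC^{\top}\pp-\ww}^2 .
\end{equation}
A maximizer exists because $\vs>0$. The penalty is strictly convex in $\CC^{\top}\pp$, so the \emph{residual}
\[
\rr=\rr_{\CC}(\ww)=\CC^{\top}\pp-\ww
\]
is the same for all maximizers. The gradient of the objective is $\dem(\pp,\ww)-\CC(\one+\rr)$, and $\form{\dem(\pp,\ww)}{\pp}=1$. So the optimality conditions say that
\begin{equation}\label{eq:kkt}
\pp\mbox{ clears }\CC(\one+\rr)\mbox{ at }\ww .
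\end{equation}

For $0\le\kappa\le1$, let $\HH_\kappa=\II+(\kappa/k)\one\one^{\top}$. Passing from $\CC$ to $\CC\HH_\kappa$ adds $(\kappa/k)\vs$ to every portfolio.

\begin{lemma}[Small Residual near an Equilibrium]\label{lem:near}
If $\ww^*$ is the wealth vector of an equilibrium of $(\CC\BB,\DD)$, then $\norm{\rr_{\CC}(\ww)}\le3\norm{\sqrt{\ww}-\sqrt{\ww^*}}$ for every positive $\ww\in\mathbb{P}^k$.
\end{lemma}

\begin{lemma}[Small Residuals are Rare]\label{lem:rare}
Fix $\BB$, $\DD$, a positive $\ww\in\mathbb{P}^k$, $\kappa\in[0,1]$ and $\eta>0$. If $\CC$ is a $\sigma$-perturbation, then
\[
\Pr\bigl[\norm{\rr_{\CC\HH_\kappa}(\ww)}\le\eta\bigr]\le2\left(\frac{384\,k^2m\,\eta}{\sigma}\right)^{k-1}.
\]
\end{lemma}

\begin{lemma}[Solving the Program]\label{lem:solve}
Let $\ww\in\mathbb{P}^k$ be positive and rational, let $0<\eta<1$, and let $\pp$ maximize (\ref{eq:prog}). One can find a positive rational $\tilde\pp$ with
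\[
\dem(\tilde\pp,\ww)\le\frac{\dem(\pp,\ww)}{1-\eta}\qquad\mbox{and}\qquad\norm{\CC^{\top}(\tilde\pp-\pp)}\le\eta ,
\]
in time polynomial in the length of $(\BB,\DD,\ww)$, in $\log(1/\eta)$ and in $\max_i|\log s_i|$. For rational $\CC$, one can also find in polynomial time a positive $\tilde\pp$ with $\form{\vs}{\tilde\pp}=1$ and $\dem(\tilde\pp,\ww)\le\vs/(1-\eta)$.
\end{lemma}

We parametrize $\mathbb{P}^k$ by the vectors $\hh\in[0,1]^k$ whose largest entry is $1$, through $w_a=h_a^2/\norm{\hh}^2$. Then $\sqrt{\ww}$ is the projection of $\hh$ onto the unit ball, so it is $1$-Lipschitz in $\hh$. The parameter set consists of $k$ unit cubes of dimension $k-1$. Their dyadic subcubes of side $2^{-t}$ are the \emph{cells of level $t$}. Put $\eta_t=k2^{-t}$. Each point of a cell is within $\eta_t/2$ of the center, and the center gives a positive rational $\ww$.

\begin{quotation}
\noindent{\bf Algorithm} {\tt RefineWealth}$(\CC,\BB,\DD,\epsilon)$
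\begin{enumerate}
\item Put $\CC^+=\CC\HH_{\epsilon/4}$ and $\omega=\epsilon/(8k)$. Let $T$ be the least integer with $\eta_T\le\epsilon\omega/100$.
\item For $t=0,\dots,T$, test each cell of level $t$ whose parent was kept. At level $0$, test all cells. To test a cell, compute $\rr_{\CC^+}$ at its center to within $\eta_t/2$, and keep the cell if the result has norm at most $2\eta_t$.
\item Choose a kept cell of level $T$. Apply Lemma~\ref{lem:solve} to $\CC^+$ at its center with $\eta=\eta_T$, and return $\tilde\pp$.
\end{enumerate}
\end{quotation}

\begin{theorem}[Noise Removes Hardness]\label{thm:smooth}
Let $k\ge2$ and $0<\sigma\le1/(2k)$. Fix any $\BB$ and $\DD$, and let $\CC$ be a $\sigma$-perturbation. Put $\Lambda=(c\,k^3m/\sigma)^{k-1}$, where $c$ is a sufficiently large absolute constant.
\begin{enumerate}
\item {\tt RefineWealth} always returns the prices of an $\epsilon$-approximate equilibrium of $(\CC\BB,\DD)$. Its expected running time is at most $\Lambda$ times a fixed polynomial in the length of $(\BB,\DD)$ and $\log(1/\epsilon)$.
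\item The expected number of distinct equilibrium utility vectors of $(\CC\BB,\DD)$ is at most $\Lambda$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Correctness.} All endowments in $(\CC^+\BB,\DD)$ are positive, so this economy has an equilibrium \cite{AD}. By Lemma~\ref{lem:near}, any cell of level $t$ that contains the parameter of its wealth vector has residual at most $3\eta_t/2$ at the center. Such a cell is kept, so Step 3 has a cell to choose.

Let $\ww$ be the center of the chosen cell, let $\pp$ be a maximizer there, and write $\eta=\eta_T$. Then $\norm{\rr}\le3\eta$. Each portfolio of $\CC^+$ contains at least an $\omega$ fraction of the supply $\vs^+=(1+\epsilon/4)\vs$. Hence
\[
w_a+\rho_a\ge\omega\form{\vs^+}{\pp}=\omega\form{\one}{\ww+\rr}\ge\omega/2,
\]
and so $w_a\ge\omega/4$. It follows that
\[
\CC^{\top}\tilde\pp\le(\CC^+)^{\top}\tilde\pp\le\ww+4\eta\one\le(1+16\eta/\omega)\ww .
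\]
By (\ref{eq:kkt}), $\dem(\pp,\ww)\le(1+3\eta)\vs^+$. Therefore
\begin{equation}\label{eq:final}
\dem(\tilde\pp,\CC^{\top}\tilde\pp)\le\frac{(1+16\eta/\omega)(1+3\eta)(1+\epsilon/4)}{1-\eta}\,\vs\le e^{0.46\epsilon}\vs\le(1+\epsilon)\vs .
\end{equation}

\emph{Running time.} Level $t$ has $k2^{t(k-1)}$ cells. By Lemma~\ref{lem:rare}, the expected number of them with residual at most $3\eta_t$ is at most
\begin{equation}\label{eq:count}
2k\,(1152\,k^3m/\sigma)^{k-1},
\end{equation}
whatever $t$ is. Only these cells can be kept, and each has $2^{k-1}$ children. There are $T+1=O(\log(k/\epsilon))$ levels. By Lemma~\ref{lem:solve}, the time for one test has a polynomial bound that does not depend on the noise.

\emph{Number of equilibria.} Apply the count (\ref{eq:count}) with $\kappa=0$. Any finite set of equilibrium wealth vectors occupies distinct cells for all large $t$, and Lemma~\ref{lem:near} shows that these cells are counted. By Fatou's lemma, (\ref{eq:count}) bounds the expected number of equilibrium wealth vectors.

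It remains to see that the wealth vector determines the utilities. Almost surely $\CC>0$, so all budgets $b_j$ are positive. Equilibrium prices with these budgets maximize $\sum_jb_j\log\form{\dd_j}{\pp}-\form{\vs}{\pp}$. By strict concavity of the logarithm, all maximizers have the same costs $\form{\dd_j}{\pp}$, and hence the same $\uu$.
\end{proof}

Even if every cell is kept, there are only $(k/\epsilon)^{O(k)}$ tests. So for fixed $k$ the algorithm is also a fully polynomial approximation scheme in the worst case. In particular, Theorem~\ref{thm:three} does not extend to inverse-polynomial $\epsilon$ unless $\PPAD\subseteq\mathbf{P}$.

\subsection{Two Portfolios}

\begin{theorem}[Rank Two is Easy]\label{thm:two}
LEONTIEF can be solved in polynomial time when $\EE$ has rank at most two.
\end{theorem}
\begin{proof}
The columns of $\EE$ generate a pointed cone of dimension at most two. Its two extreme columns, which may coincide, give a representation $\EE=\CC\BB$ with two portfolios after scaling. Define $\CC^+$, $\vs^+$ and $\omega$ as above, and put $\eta=\epsilon\omega/100$.

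For $t\in[\omega,1-\omega]$, Lemma~\ref{lem:solve} gives positive prices $\pp_t$ with
\[
\form{\vs^+}{\pp_t}=1\qquad\mbox{and}\qquad\dem(\pp_t,(t,1-t))\le\vs^+/(1-\eta).
\]
The value $g(t)=\form{\vc_1^+}{\pp_t}$ of the first portfolio lies in $[\omega,1-\omega]$. Bisection therefore finds $t<t'\le t+\eta$ with $g(t)\ge t$ and $g(t')\le t'$.

Some point $\qq$ of the segment from $\pp_t$ to $\pp_{t'}$ then has $\form{\vc^+_1}{\qq}\in[t,t']$. The vector $(\CC^+)^{\top}\qq$ is at most $1+\eta/\omega$ times each of $(t,1-t)$ and $(t',1-t')$. Since demand is convex in the prices,
\[
\dem(\qq,\CC^{\top}\qq)\le\frac{1+\eta/\omega}{1-\eta}\,\vs^+\le(1+\epsilon)\vs ,
\]
as in (\ref{eq:final}).
\end{proof}

\section{The Analysis of the Reduction}\label{sec:red}

We now prove Lemma~\ref{lem:main}. Let $\EE$ be calibrated, and let $(\uu,\pp)$ be an $\epsilon$-approximate equilibrium with $\sum_ip_i=1$ and $\epsilon\le1/10$. The budget of trader $j$ is
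\[
b_j=\frac{1+\lambda X_j}{n},\qquad\mbox{where } X_j=\sum_it_{i,j}p_i\in[-3,3].
\]
The budgets sum to one, and each lies in $[0.9/n,1.1/n]$. Let $r_1,r_2,\xx,\yy$ be given by (\ref{eq:circuit}) on the values of the sensors.

In this section the constants in $O(\cdot)$ are absolute. In particular, they do not depend on $\gamma$. We call a quantity \emph{negligible} if its absolute value is at most $2^q\sqrt\epsilon$, where $q$ is a fixed polynomial in $L$, $S$ and the length of $\lambda$. We choose $\epsilon$ last, so that every negligible quantity is below both $\delta/2$ and $\gamma\lambda/n$. This $\epsilon$ has polynomial length.

Let $\nu_i=1+\epsilon-(\DD\uu)_i\ge0$ be the \emph{slack} of good $i$.

\begin{property}[Approximate Complementarity]\label{pro:slack}
We have $\sum_ip_i\nu_i\le2\epsilon$. The total price of a set $J$ of goods is at most $2\epsilon$ plus the total budget of the traders who demand some good in $J$.
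\end{property}
\begin{proof}
By (\ref{eq:def}), $\sum_ip_i\nu_i=1+\epsilon-\sum_ju_j\form{\dd_j}{\pp}\le2\epsilon$. Hence
\[
(1+\epsilon)\sum_{i\in J}p_i\le\sum_{i\in J}p_i(\DD\uu)_i+2\epsilon .
\]
The sum on the right is the money spent on $J$, and trader $j$ spends at most $(1+\epsilon)b_j$ in all.
\end{proof}

\begin{property}[The Gates Compute]\label{pro:gates}
For $a=1,2$, the difference $v_{o(a)}-y_a$ is negligible.
\end{property}
\begin{proof}
The coefficient of gate trader $g$ in each of her two gate goods lies in $[1/2,2]$. Thus $u_g\le2.2$, and
\[
\form{\dd_g}{\pp}\ge(1-\epsilon)b_g/u_g\ge1/(4n).
\]
All other entries of $\dd_g$ are at most $\mu$, so they contribute at most $\mu\le1/(8n)$ to this cost. One of her two gate goods therefore has price at least $1/(32n)$. By Property~\ref{pro:slack}, its slack is at most $64n\epsilon$.

The gate good $i$ of a form $\ell$ satisfies
\[
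(\DD\uu)_i-1=\frac{\alpha_g}{Z}\bigl(v_g-\ell(\vv)\bigr).
\]
The left side is at most $\epsilon$ for both goods, and at least $-64n\epsilon$ for one of them. Hence
\[
\bigl|v_g-\min\{\ell_g(\vv),\ell'_g(\vv)\}\bigr|\le128n\epsilon/\alpha^N .
\]
Each gate is $K$-Lipschitz in the maximum norm. So the error at an output is at most $NK^N$ times this bound, which is negligible.
\end{proof}

\begin{property}[Private Prices are Nearly Equal]\label{pro:private}
Let $P_a=(1-\mu)p_a/n_a$. If $j$ is an anchor in group $a$, then the price $\pi_j$ of her private good differs negligibly from $\max\{b_j-P_a,0\}$. Consequently $\pi_j=\bar\pi_a+O(\gamma/n)$, where $\bar\pi_a=\max\{1/n-P_a,0\}$.
\end{property}
\begin{proof}
Her cost per unit of utility is $\pi_j+P_a$. If $\pi_j\ge\sqrt\epsilon$, then her private good has slack at most $2\sqrt\epsilon$. So $u_j=1+O(\sqrt\epsilon)$ and $\pi_j+P_a=b_j+O(\sqrt\epsilon)$. If $\pi_j<\sqrt\epsilon$, then $u_j\le1+\epsilon$ gives $\pi_j+P_a\ge b_j-2\epsilon$, so $b_j-P_a\le3\sqrt\epsilon$. This proves the first claim in both cases. The second follows from $|b_j-1/n|\le3\gamma/n$.
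\end{proof}

The private prices depend on the endowments, so they could in principle be correlated with the sensors' noise. Property~\ref{pro:private} limits this effect, and lets us show that the sensors see only the two signal goods.

\begin{property}[The Sensors Read the Prices]\label{pro:read}
We have $r_1=p_1+p_2+O(\gamma)$. If $2p_2\le p_1$, then $r_2=p_2+O(\gamma)$.
\end{property}
\begin{proof}
A sensor $j$ has $u_j\le1.1S$, so $\form{\dd_j}{\pp}\ge1/(4nS)$. This cost lies between $p_0/S$ and $p_0/S+\mu$. By the choice of $\mu$, we get $p_0\ge1/(8n)$ and $\form{\dd_j}{\pp}=(1+O(\gamma\lambda))p_0/S$. Therefore
\[
u_j=\zeta\bigl(1+\lambda X_j+O(\gamma\lambda)\bigr),
\]
where $\zeta=S/(np_0)$ is the same for all sensors. The sensor good has slack at most $16n\epsilon$, so the average utility of the sensors is negligibly far from $1$. Thus $\zeta=1+O(\gamma)$. The readings are homogeneous, Lipschitz and invariant under shifts, so
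\[
r_a=R_a(X)+O(\gamma),
\]
where $X$ is the list of the $X_j$ over the sensors.

We now split $X_j$ by the type of good. Only $S+N\le\gamma n$ traders demand the sensor good or a gate good. By Property~\ref{pro:slack} and (C1), these goods contribute $O(\gamma)$. By Property~\ref{pro:private} and (C1), the private goods of group $a$ contribute $\bar\pi_a\sum_it_{i,j}+O(\gamma)$, with the sum taken over those goods. This is $O(\gamma)$ by (C2), because $\bar\pi_a\le1/n$. Hence
\[
X_j=p_1t_{1,j}+p_2t_{2,j}+O(\gamma)
\]
for every sensor $j$, and (C3) completes the proof.
\end{proof}

\begin{property}[The Outputs Switch the Prices]\label{pro:switch}
We have $p_2\le0.1+O(\gamma)$. If $y_a\le-\delta$, then $p_a=O(\gamma)$. If $y_1\ge\delta$, then $p_1\ge0.9-O(\gamma)$. If $y_2\ge\delta$, then $p_2\ge0.1-O(\gamma)$.
\end{property}
\begin{proof}
Note that $n_1/n=0.9-O(\gamma)$ and $n_2/n=0.1-O(\gamma)$. Only $n_2+1$ traders demand signal good $2$, so the first claim follows from Property~\ref{pro:slack}.

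Put $\xi=\mu\alpha^N\delta/4$. Then $\epsilon/\xi$ is negligible, and in particular $\epsilon\le\xi$. The demand for signal good $a$ is
\[
(1-\mu)\bar u_a+\mu+\mu\,\alpha_{o(a)}v_{o(a)} .
\]
Suppose $y_a\le-\delta$. By Property~\ref{pro:gates}, the last term is at most $-2\xi$. The private goods force $\bar u_a\le1+\epsilon$. So $\nu_a\ge2\xi$, and $p_a\le\epsilon/\xi$.

Suppose $y_a\ge\delta$. The last term is now at least $2\xi$, which forces $\bar u_a\le1-\xi$. So the private good of some anchor $j$ in group $a$ has slack at least $\xi$, and its price is negligible. By Property~\ref{pro:private}, $P_a\ge b_j-O(\gamma/n)$. Therefore $p_a\ge n_aP_a\ge n_a/n-O(\gamma)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Fix $\gamma$ so that every $O(\gamma)$ term in Properties~\ref{pro:read} and~\ref{pro:switch} is at most $0.01$ in absolute value. Since $F$ takes values in the unit square,
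\[
-x_a\le y_a\le1-x_a\qquad(a=1,2).
\]

If $y_1\le-\delta$, then $p_1\le0.01$ and $r_1\le0.13$. This gives $x_1<0$ and $y_1>0$, a contradiction. If $y_1\ge\delta$, then $p_1\ge0.89$ and $r_1\ge0.88$. This gives $x_1>1$ and $y_1<0$, again a contradiction. So $|y_1|<\delta$.

It follows that $x_1>-\delta$, so $r_1\ge0.39$ and $p_1\ge0.27\ge2p_2$. The second reading is therefore accurate. If $y_2\le-\delta$, then $r_2\le0.02$, so $x_2<0$ and $y_2>0$. If $y_2\ge\delta$, then $r_2\ge0.08$, so $x_2>1$ and $y_2<0$. Both are contradictions, so $|y_2|<\delta$.

Finally, replacing $\xx$ by $[\xx]$ does not increase its distance from a point of the square in either coordinate. Hence $\norm{F([\xx])-[\xx]}_\infty\le\norm{\yy}_\infty<\delta$.
\end{proof}

\section{The Analysis of the Residual}\label{sec:res}

Lemmas~\ref{lem:near} and~\ref{lem:rare} both rest on one inequality. It is a form of the classical revealed-preference inequality for homothetic consumers (see \cite{Varian}).

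\begin{property}[Law of Demand]\label{pro:law}
Let $\ww,\ww'\in\mathbb{P}^k$. If $\pp$ clears $\vt$ at $\ww$ and $\pp'$ clears $\vt'$ at $\ww'$, then
\[
\form{\vt-\vt'}{\pp-\pp'}\le\norm{\sqrt\ww-\sqrt{\ww'}}^2 .
\]
\end{property}
\begin{proof}
Let $q_j=\form{\dd_j}{\pp'}/\form{\dd_j}{\pp}$. The rows of $\BB$ sum to one, so
\[
\form{\vt}{\pp'}+\form{\vt'}{\pp}\ge\sum_{a,j}\beta_{a,j}\Bigl(w_aq_j+\frac{w'_a}{q_j}\Bigr)\ge2\sum_a\sqrt{w_aw'_a}.
\]
Subtract this from $\form{\vt}{\pp}+\form{\vt'}{\pp'}=2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:near}]
Let $\pp^*$ be the equilibrium prices and let $\pp$ maximize (\ref{eq:prog}). Put $h=\norm{\sqrt\ww-\sqrt{\ww^*}}$. By (\ref{eq:kkt}) and Property~\ref{pro:law},
\[
h^2\ge\form{\CC\rr}{\pp-\pp^*}=\form{\rr}{\rr+\ww-\ww^*}.
\]
Since $\norm{\ww-\ww^*}\le2h$, we get $\norm{\rr}^2\le2h\norm{\rr}+h^2$. Thus $\norm{\rr}\le(1+\sqrt2)h$.
\end{proof}

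For Lemma~\ref{lem:rare}, we mix the portfolios with each other by small amounts. This hardly changes the distribution of $\CC$. We choose a $(k-1)$-dimensional family of mixings along which a small residual would require the supply and the value of the portfolios to rise together. The law of demand forbids that, so only a tiny part of the family can have a small residual.

\begin{proof}[Proof of Lemma~\ref{lem:rare}]
Put $r=\sigma/(24k^2m)$. We must prove the bound $2(16\eta/r)^{k-1}$, so we may assume $\eta\le r$. Let $\Theta$ be the ball of radius $r$ in the hyperplane $\form{\one}{\tth}=0$ of $\mathbb{R}^k$. For $\tth\in\Theta$, define
\[
\MM(\tth)=\II+\tth\one^{\top}-\one\tth^{\top}.
\]
The matrix $\MM(\tth)-\II$ is skew-symmetric of rank at most two, and has norm $\sqrt k\norm{\tth}$. Hence
\begin{equation}\label{eq:M}
\norm{\MM(\tth)^{-1}}\le1,\qquad\norm{\MM(\tth)^{-1}-\II}\le\sqrt k\,r,\qquad\det\MM(\tth)=1+k\norm{\tth}^2 .
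\end{equation}
Write $\HH=\HH_\kappa$ and $\NN(\tth)=\HH\MM(\tth)\HH^{-1}$. Let $\Omega$ be the box on which $\CC$ is uniform. Let $A$ be the set of $\CC\in\Omega$ with $\norm{\rr_{\CC\HH}(\ww)}\le\eta$.

\medskip\noindent\emph{Step 1: for every real $m\times k$ matrix $\GG$, the set of $\tth\in\Theta$ with $\GG\NN(\tth)\in A$ has diameter at most $16\eta$.}

Let $\tth$ and $\tth'$ be in this set, and write $\MM=\MM(\tth)$ and $\MM'=\MM(\tth')$. Note that $\GG\NN(\tth)\HH=\GG\HH\MM$. Let $\pp,\pp'$ be maximizers, and $\rr,\rr'$ the residuals, for the portfolio matrices $\GG\HH\MM$ and $\GG\HH\MM'$. Put
\[
\zz=(\GG\HH)^{\top}\pp,\qquad\ps=\MM(\one+\rr),
\]
and define $\zz'$ and $\ps'$ in the same way. Then $\MM^{\top}\zz=\ww+\rr$, and $\pp$ clears $\GG\HH\ps$ at $\ww$ by (\ref{eq:kkt}). The same holds with primes. Property~\ref{pro:law} gives
\begin{equation}\label{eq:mono}
\form{\ps-\ps'}{\zz-\zz'}\le0 .
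\end{equation}

Let $\ph=\tth-\tth'$ and $\DDelta=\MM-\MM'=\ph\one^{\top}-\one\ph^{\top}$. Since $\form{\one}{\ph}=0$ and $\form{\one}{\ww}=1$,
\[
\DDelta\one=k\ph,\qquad\form{\ph}{\DDelta\ww}=\norm{\ph}^2,\qquad\norm{\DDelta}=\sqrt k\norm{\ph}.
\]
Define $\vg=\rr-\rr'$, $\va=\MM^{-1}\DDelta(\one+\rr')$ and $\vf=\DDelta\zz'$. Using $\DDelta^{\top}=-\DDelta$, we find
\[
\MM^{-1}(\ps-\ps')=\vg+\va,\qquad\MM^{\top}(\zz-\zz')=\vg+\vf .
\]
So (\ref{eq:mono}) says that $\form{\vg+\va}{\vg+\vf}\le0$.

By (\ref{eq:M}) and $\eta\le r$, we have $\norm{\zz'-\ww}\le2\sqrt k\,r\le1$, and
\[
\norm{\va-k\ph}\le2k^{3/2}r\norm{\ph},\qquad
\norm{\vf-\DDelta\ww}\le2kr\norm{\ph},\qquad
\norm{\vf}\le2\sqrt k\norm{\ph}.
\]
Since $r\le1/(12k)$, it follows that
\begin{align*}
\form{\va}{\vf}&=k\form{\ph}{\DDelta\ww}+k\form{\ph}{\vf-\DDelta\ww}+\form{\va-k\ph}{\vf}\\
&\ge(k-6k^2r)\norm{\ph}^2\ \ge\ \frac k2\norm{\ph}^2 .
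\end{align*}
Also $\norm{\va}+\norm{\vf}\le4k\norm{\ph}$ and $\norm{\vg}\le2\eta$. Therefore
\[
0\ge\form{\vg+\va}{\vg+\vf}\ge\frac k2\norm{\ph}^2-8k\eta\norm{\ph},
\]
which gives $\norm{\ph}\le16\eta$.

\medskip\noindent\emph{Step 2: averaging.}

We have $\norm{\HH}\le2$ and $\norm{\HH^{-1}}\le1$, so $\norm{\NN(\tth)^{-1}-\II}\le2\sqrt k\,r$. Each row of a matrix in $\Omega$ has norm at most $3/2$. Hence $\GG\NN(\tth)\in\Omega$ implies $\GG\in\Omega'$, where $\Omega'$ is obtained by extending each side of $\Omega$ by $3\sqrt k\,r$ at both ends. The sides of $\Omega$ have length at least $\sigma$, so
\[
\frac{\mathrm{vol}(\Omega')}{\mathrm{vol}(\Omega)}\le\Bigl(1+\frac{6\sqrt k\,r}{\sigma}\Bigr)^{mk}\le e^{1/4}.
\]
The map $\GG\mapsto\GG\NN(\tth)$ has Jacobian $(\det\MM(\tth))^m\le e^{mkr^2}\le e^{1/4}$. Thus, for every $\tth\in\Theta$,
\[
\mathrm{vol}(A)\le e^{1/4}\,\mathrm{vol}\{\GG\in\Omega':\GG\NN(\tth)\in A\}.
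\]
Average this over a uniform $\tth\in\Theta$. By Step 1, each $\GG$ belongs to the set on the right with probability at most $(16\eta/r)^{k-1}$. So
\[
\mathrm{vol}(A)\le e^{1/2}(16\eta/r)^{k-1}\mathrm{vol}(\Omega).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:solve}]
Let $\zz=\CC^{\top}\pp\ge0$. By (\ref{eq:kkt}), $\form{\one-\ww}{\zz}+\norm{\zz}^2=1$. So $\norm{\zz}\le1$ and $\form{\vs}{\pp}=\form{\one}{\zz}\le k$.

Put $\tau=\eta^2\min_jb_j/2$. Raising all prices by a small $\tau'$ does not decrease the logarithmic terms. So for a suitable $\tau'$ of polynomial length, the box $\prod_i[\tau',1+k/s_i]$ contains a point within $\tau/2$ of the optimal value. On this box the partial derivatives of each $\log\form{\dd_j}{\cdot}$ are at most $1/\tau'$, so the objective has a Lipschitz constant of polynomial length. The ellipsoid method \cite{GLS} therefore finds a positive $\tilde\pp$ within $\tau$ of the optimal value in polynomial time.

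Let $q_j=\form{\dd_j}{\tilde\pp}/\form{\dd_j}{\pp}$. The derivative of the objective at $\pp$ in the direction $\tilde\pp-\pp$ is not positive, so
\[
\tau\ge\sum_jb_j(q_j-1-\log q_j)+\frac12\norm{\CC^{\top}(\tilde\pp-\pp)}^2 .
\]
All terms are non-negative, and $q-1-\log q\ge(1-q)^2/2$ for $q\le1$. Hence $q_j\ge1-\eta$ for all $j$, and $\norm{\CC^{\top}(\tilde\pp-\pp)}\le\eta$.

For the last claim, omit the penalty from (\ref{eq:prog}). A maximizer then clears $\vs$ at $\ww$. Scaling an approximate maximizer so that $\form{\vs}{\tilde\pp}=1$ does not decrease its value, and the same argument gives $q_j\ge1-\eta$.
\end{proof}

\section{Remarks and Open Questions}

\subsection{Related Results and Sources of the Ideas}

The smoothed hardness results for games \cite{CDT,BBHR} and for Leontief economies \cite{HT} show that a hard instance survives noise. In Theorem~\ref{thm:equal} the economy is easy before the noise, and the noise supplies the only feedback from prices to relative incomes. We do not know of an earlier result of this kind for market equilibria. In two respects those results are stronger than ours: they perturb all the data, and they need only inverse-polynomial accuracy or less to encode the hard instance.

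Garg, Mehta, Vazirani and Yazdanbod \cite{GMVY} proved that exact Leontief equilibria are \textbf{FIXP}-hard in general and computable in polynomial time for a fixed number of traders. Theorem~\ref{thm:three} shows that their algorithm cannot extend to a fixed number of distinct endowments unless $\PPAD\subseteq\mathbf{P}$. Theorem~\ref{thm:smooth} recovers polynomial time for that larger class, at accuracy given in binary, in the smoothed sense.

Searching over one weight per agent goes back to Negishi \cite{Negishi}. Garg, Tao and V\'egh \cite{GTV} give approximation schemes for a fixed number of agents with piecewise-linear concave utilities. Our worst-case bound $(k/\epsilon)^{O(k)}$ is in the same spirit. The new point is the smoothed dependence on $\log(1/\epsilon)$.

Theorems~\ref{thm:two} and~\ref{thm:three} parallel the rank hierarchy of bimatrix games, where rank one is solved by bisection \cite{AGMS} and rank three is hard \cite{Mehta}. Our gate traders adapt Mehta's simulation of a circuit by a parametric linear program.

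Attias, Dagan, Daskalakis, Yao and Zampetakis \cite{ADDYZ} analyze cover-based and homotopy algorithms for randomly perturbed fixed-point problems, under regularity assumptions on the map. Our search is also cover-based. The natural map on wealth vectors, however, is set-valued and has jumps, and by Theorem~\ref{thm:three} noise in the ownership alone does not make it tractable. The penalty in (\ref{eq:prog}), which deals with the jumps, is a version of Minty's parametrization of a monotone operator \cite{Minty}.

Debreu \cite{Debreu} proved that, for smooth demand, almost every endowment gives finitely many equilibria. Balasko \cite{Balasko} bounded the measure of the endowments that give many. The bound in Theorem~\ref{thm:smooth} is explicit and uniform over all Leontief preferences.

\subsection{Open Questions}

Our reduction reads two prices from the shape of the income distribution. With Gaussian noise, the law of $p_1U_1+p_2U_2$ reveals only $p_1^2+p_2^2$, and one-dimensional fixed points are easy to find.

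\begin{question}[Gaussian Redistribution?]
Does Theorem~\ref{thm:equal} hold, with probability close to one, for small Gaussian noise?
\end{question}

The reduction also uses exponentially small signals, which noise in the supplies or in $\DD$ would erase. The algorithm needs the perturbed endowment matrix to keep its low rank. So neither settles the following case.

\begin{question}[Equal Division under Full Perturbation?]
Start from equal division, and perturb every entry of both $\EE$ and $\DD$ as in \cite{HT}. Can LEONTIEF then be solved in expected time polynomial in $m$, $n$, $1/\sigma$ and $\log(1/\epsilon)$?
\end{question}

\end{document}
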